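# BEST POSSIBLE EIGENVALUE INTERVALS FOR UNREDUCED KKT MATRICES, AND CONDITIONING ALONG THE CENTRAL PATH OF NONDEGENERATE CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morini, Simoncini and Tani [*Numer. Linear Algebra Appl.*, 23 (2016), pp. 776–800] enclosed the spectrum of the symmetric 3×3 block matrix of Interior Point methods in two intervals, for iterates close enough to a nondegenerate solution of a convex quadratic program. We strengthen their theorem in two ways.

First, under a row rank condition on the constraints treated as active, we give intervals that need neither closeness nor convexity. They apply whenever an explicit inertia test is passed, which is automatic under the earlier hypotheses. If at least one bound is treated as active, the four endpoints and the test are best possible for every value of the data they use.

Second, for convex problems with a nonsingular limit matrix, we bound the spectrum at every strictly feasible point using only the complementarity products and the extreme singular values of the limit matrix. Let $\ell$ be the smallest of these singular values and $n$ the number of variables. On the central path with parameter $\mu$, the inverse has norm at most $6/\ell$ if $\mu\le \ell^3/(4\sqrt n)$, and at most $8n^2\mu/\ell^4$ otherwise. Both the threshold and the growth are sharp in the worst case, up to absolute constants.

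**Key words.** quadratic programming, interior point methods, indefinite linear systems, eigenvalue bounds, inertia, central path

## 1. Introduction

A primal-dual Interior Point (IP) method spends most of its time solving one structured linear system per iteration. The eigenvalues of that system govern its sensitivity and the convergence of Krylov solvers. We study them for the quadratic programming (QP) pair

$$\min_x\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=b,\ x\ge0, \tag{1.1}$$

$$\max_{x,y,z}\ b^Ty-\tfrac12x^THx\quad\text{subject to}\quad J^Ty+z-Hx=c,\ z\ge0, \tag{1.2}$$

with $H\in\mathbb R^{n\times n}$ symmetric, $J\in\mathbb R^{m\times n}$ and $1\le m<n$. The problem is called convex when $H$ is symmetric positive semidefinite (SPSD). Symmetrizing the Newton equations as in Forsgren [4], without eliminating any unknown, gives the *unreduced* KKT matrix $K_3$ of order $2n+m$.

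Greif, Moulding and Orban [7] bounded the eigenvalues of $K_3$ for convex problems. Morini, Simoncini and Tani [10, Theorem 3.3] then obtained intervals that stay away from zero as the iterates approach a nondegenerate solution. Their result is perturbative, so its inner bounds lose their sign at a finite distance from the solution. Later work compared preconditioned formulations [11] and introduced a smaller formulation with bounded condition number [5]. Bounds for all the Newton systems of a specially designed IP method, depending on the termination tolerance, appear in [12].

General saddle point theory covers parts of the question. For a zero (2,2) block, sharp intervals follow from Rusten and Winther [13], Gould and Simoncini [6], and Krendl, Simoncini and Zulehner [9]; bounds based on principal angles are given in [2]. A nonzero (2,2) block is allowed in [6] under restrictions on its norm. The gap estimates of [14] for semidefinite diagonal blocks need no such restriction, but assume that the off-diagonal block is invertible or is a bijection between the kernels of the diagonal blocks. The recent analysis of block-arrow matrices in [3] assumes a positive definite leading block.

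Our first contribution is the optimal form of [10, Theorem 3.3]. Theorem 3.2 holds at any distance from a solution and allows an indefinite $H$. Under the hypotheses of [10], its intervals lie inside those of [10] and never contain zero. Theorem 3.4 shows that, when at least one bound is treated as active, neither the endpoints nor the accompanying inertia test can be improved.

Our second contribution concerns convex problems whose limit matrix is nonsingular. Theorem 4.3 shows that the limit matrix controls $K_3$ at all strictly feasible points, with a loss that is polynomial in $n$ and $\mu$ on the central path. It also locates the point where this loss ends. Theorem 4.5 shows that both statements are sharp up to absolute constants.

Section 2 recalls the result to be improved. Section 3 derives the new intervals and proves their optimality. Section 4 gives the estimates over the whole feasible region, and Section 5 concludes.

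**Notation.** We use the Euclidean norm and the induced matrix norm, and set $\kappa(A)=\|A\|\|A^{-1}\|$. The spectrum of a symmetric matrix $A$ is $\Lambda(A)$, ordered as $\lambda_1(A)\le\lambda_2(A)\le\cdots$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $\oplus$ builds block diagonal matrices. We write $(u,v)$ for stacked vectors, $1_n$ for the vector of ones, and $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$. An index set used as a subscript selects entries of a vector, columns of $J$, or a principal submatrix of a diagonal matrix.

## 2. Preliminaries

For $x,z\ge0$ the unreduced matrix is

$$K_3=\begin{bmatrix}H&J^T&-Z^{1/2}\\ J&0&0\\ -Z^{1/2}&0&-X\end{bmatrix}. \tag{2.1}$$

If $\theta\ne0$ and $X+\theta I$ is nonsingular, block elimination shows that $K_3-\theta I$ is congruent to

$$S(\theta)\oplus(-\theta I_m)\oplus(-X-\theta I),\qquad S(\theta)=H-\theta I+\theta^{-1}J^TJ+Z(X+\theta I)^{-1}. \tag{2.2}$$

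We shall use (2.2) together with Sylvester's law of inertia.

Split $\{1,\dots,n\}$ into a set $\mathcal A$ of $q$ indices, placed first, and its complement $\mathcal I$. Define

$$B=\begin{bmatrix}J_{\mathcal A}&J_{\mathcal I}\\ -Z_{\mathcal A}^{1/2}&0\end{bmatrix},\qquad \varepsilon=\max_{i\in\mathcal A}x_i,\qquad \delta=\max_{j\in\mathcal I}z_j, \tag{2.3}$$

with $\varepsilon=0$ if $\mathcal A$ is empty.

Let $\widehat K_3$ denote (2.1) at a solution $(\hat x,\hat y,\hat z)$. For convex problems, $\widehat K_3$ is nonsingular exactly when strict complementarity and the linear independence constraint qualification hold and $\ker H\cap\ker J\cap\ker\widehat Z=\{0\}$ [7, Theorem 3.10]. We call such a solution *nondegenerate*.

**Theorem 2.1** ([10, Theorem 3.3]). *Let $H$ be SPSD and singular, with largest eigenvalue $\lambda_{\max}$. Let $(x,z)\ge0$ be sufficiently close to a nondegenerate solution, and let $\mathcal A=\{i:\hat x_i=0\}$. Denote by $\beta_{\min},\beta_{\max}$ the extreme singular values of $B$. Then $\Lambda(K_3)\subseteq[\mu_1,\mu_2]\cup[\mu_3,\mu_4]$, where*

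$$\begin{aligned}
\mu_1&=-\max\{\max_{j\in\mathcal I}x_j,\ \beta_{\max}\}-\max\{\varepsilon,\sqrt\delta\},\\
\mu_2&=\max\Big\{-\min_{j\in\mathcal I}x_j,\ \tfrac12\Big(\lambda_{\max}-\sqrt{\lambda_{\max}^2+4\beta_{\min}^2}\Big)\Big\}+\sqrt\delta,\\
\mu_3&=\mu_3^*-\varepsilon,\\
\mu_4&=\tfrac12\Big(\lambda_{\max}+\sqrt{\lambda_{\max}^2+4\beta_{\max}^2}\Big)+\sqrt\delta .
\end{aligned}$$

*Here $\mu_3^*=\beta_{\min}$ if $q=n-m$. Otherwise $\mu_3^*$ is the smallest positive root of*

$$\theta^3-\lambda_{\max}\theta^2-\beta_{\min}^2\theta+\lambda^*\beta_{\min}^2, \tag{2.4}$$

*where $\lambda^*>0$ is the least Rayleigh quotient of $H$ on $\ker B$.*

The bound $\mu_3$ says nothing about the distance from zero once $\varepsilon\ge\mu_3^*$, and $\mu_2$ fails in the same way as $\delta$ grows. For earlier iterates, [10, Theorem 3.1] bounds the negative eigenvalues by a number that vanishes with $\min_ix_i$, even if $\widehat K_3$ is well conditioned. These results leave open what the data in Theorem 2.1 really imply, and how ill-conditioned $K_3$ can become on the way to a well-conditioned limit.

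## 3. Spectral estimates

In this section no solution is involved, and $H$ may be indefinite. We take $x,z\ge0$ and any partition with $x_{\mathcal I}>0$ for which $B$ has full row rank; in particular $q\le n-m$. Let $\lambda_{\min}\le\lambda^*\le\lambda_{\max}$ and $0<\beta_{\min}\le\beta_{\max}$ be scalars such that

$$\begin{gathered}
\lambda_{\min}I\preceq H\preceq\lambda_{\max}I,\qquad u^THu\ge\lambda^*\|u\|^2\quad(u\in\ker B),\\
\beta_{\min}^2I\preceq BB^T\preceq\beta_{\max}^2I .
\end{gathered} \tag{3.1}$$

We need the matrix

$$H_*=\begin{bmatrix}h_*&\eta\\ \eta&\lambda^*\end{bmatrix},\qquad h_*=\lambda_{\min}+\lambda_{\max}-\lambda^*,\quad \eta=\sqrt{(\lambda_{\max}-\lambda^*)(\lambda^*-\lambda_{\min})},$$

whose eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. Up to ordering and sign, it is the extremal example of [9, Section 3] for a zero (2,2) block. The next lemma, proved in the Appendix, states its extremal property in the form we need.

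**Lemma 3.1.** *Assume (3.1) and $\ker B\ne\{0\}$. Let $P_0$ be the orthogonal projector onto $\ker B$, and let $P_1=I-P_0$. If $d_1\ge d_0$, then*

$$\lambda_1(H+d_1P_1+d_0P_0)\ge\lambda_1\big(H_*+\operatorname{diag}(d_1,d_0)\big).$$

Our bounds are eigenvalues of small matrices, as in the block-tridiagonal analysis of [1]. For $j\in\mathcal I$, let

$$T_j(h,s)=\begin{bmatrix}h&s&-\sqrt{z_j}\\ s&0&0\\ -\sqrt{z_j}&0&-x_j\end{bmatrix},\qquad U(h,s)=\begin{bmatrix}h&-s\\ -s&-\varepsilon\end{bmatrix},$$

$$V_j=\begin{bmatrix}h_*&\eta&-\beta_{\min}&0\\ \eta&\lambda^*&0&-\sqrt{z_j}\\ -\beta_{\min}&0&-\varepsilon&0\\ 0&-\sqrt{z_j}&0&-x_j\end{bmatrix}.$$

These have the form (2.1) with $(n,m)=(1,1)$, $(1,0)$ and $(2,0)$, so (2.2) applies to them too.

**Theorem 3.2.** *Let $H$ be symmetric, $x,z\ge0$ and $x_{\mathcal I}>0$, and assume (3.1). With $j$ ranging over $\mathcal I$, set*

$$\begin{aligned}
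\nu_1&=\min\Big\{\lambda_1\big(U(\lambda_{\min},\beta_{\max})\big),\ \min_j\lambda_1\big(T_j(\lambda_{\min},\beta_{\max})\big)\Big\},\\
\nu_2&=\max_j\lambda_2\big(T_j(\lambda_{\max},\beta_{\min})\big),\\
\nu_3&=\min\Big\{\lambda_2\big(U(\lambda_{\min},\beta_{\min})\big),\ \min_j\lambda_3(V_j)\Big\},\\
\nu_4&=\max_j\lambda_3\big(T_j(\lambda_{\max},\beta_{\max})\big),
\end{aligned}$$

*where the terms $\lambda_3(V_j)$ are omitted if $q=n-m$.*

*i) It holds that $\Lambda(K_3)\subseteq[\nu_1,\nu_4]$ and $\lambda_{n+m}(K_3)\le\nu_2<0$.*

*ii) If $\nu_3>0$, then $K_3$ has $n$ positive and $n+m$ negative eigenvalues, and*

$$\Lambda(K_3)\subseteq[\nu_1,\nu_2]\cup[\nu_3,\nu_4].$$

*iii) Let $\omega=\min_{j\in\mathcal I}z_j/x_j$. Then $\nu_3>0$ if and only if*

$$\beta_{\min}^2+\varepsilon\lambda_{\min}>0\quad\text{and}\quad \beta_{\min}^2(\lambda^*+\omega)+\varepsilon(\lambda_{\min}\lambda_{\max}+h_*\omega)>0, \tag{3.2}$$

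*the second inequality being omitted if $q=n-m$.*

When $\lambda_{\min}\ge0$, condition (3.2) holds whenever $\lambda^*>0$, or $z_{\mathcal I}>0$, or $q=n-m$. No restriction on the size of $\varepsilon$ or $\delta$ is then needed.

*Proof.* Let $\widetilde Z=Z_{\mathcal A}\oplus0$, and let $P_0,P_1$ project orthogonally onto $\ker B$ and its complement. By (3.1),

$$\beta_{\min}^2P_1\preceq B^TB=J^TJ+\widetilde Z\preceq\beta_{\max}^2I,\qquad \beta_{\min}^2\le z_i\le\beta_{\max}^2\quad(i\in\mathcal A). \tag{3.3}$$

The last inequalities hold because these $z_i$ are diagonal entries of $BB^T$. In particular, vectors in $\ker B$ vanish on $\mathcal A$.

For $s>0$ we have $\det T_j(h,s)=s^2x_j>0$. Interlacing with the trailing 2×2 block therefore gives

$$\lambda_1(T_j)\le-x_j\le\lambda_2(T_j)<0<\lambda_3(T_j). \tag{3.4}$$

Thus $\nu_2<0<\nu_4$. For $T_j(h,s)$, the matrix $S(\theta)$ in (2.2) is the scalar

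$$\phi_j(\theta;h,s)=h-\theta+\frac{s^2}{\theta}+\frac{z_j}{x_j+\theta}.$$

*The bound $\nu_4$.* Let $\theta>\nu_4$. Then $\phi_j(\theta;\lambda_{\max},\beta_{\max})<0$ for all $j\in\mathcal I$. Using $z_i/(x_i+\theta)\le z_i/\theta$ on $\mathcal A$, we get

$$S(\theta)\preceq H-\theta I+\frac1\theta B^TB+\Big(\max_{j\in\mathcal I}\frac{z_j}{x_j+\theta}\Big)I\prec0 .$$

Hence $K_3-\theta I\prec0$.

*The bound $\nu_1$.* Let $t>-\nu_1$. The matrices defining $\nu_1$ become positive definite when $tI$ is added. Therefore $t>x_i$ for every $i$, and

$$\phi_j(-t;\lambda_{\min},\beta_{\max})>0\quad(j\in\mathcal I),\qquad \lambda_{\min}+t-\frac{\beta_{\max}^2}{t-\varepsilon}>0 .$$

By (3.3),

$$S(-t)\succeq(\lambda_{\min}+t)I-\frac1t(\beta_{\max}^2I-\widetilde Z)-Z(tI-X)^{-1}.$$

The right-hand side is diagonal. Its entry for $j\in\mathcal I$ is $\phi_j(-t;\lambda_{\min},\beta_{\max})>0$. Its entry for $i\in\mathcal A$ is

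$$\lambda_{\min}+t-\frac{\beta_{\max}^2}{t}-z_i\Big(\frac1{t-x_i}-\frac1t\Big)\ge\lambda_{\min}+t-\frac{\beta_{\max}^2}{t-\varepsilon}>0 .$$

Hence $K_3+tI\succ0$.

*The bound $\nu_2$.* Let $0<t<-\nu_2$. By (3.4), $t<x_j$ for $j\in\mathcal I$. Each $T_j(\lambda_{\max},\beta_{\min})+tI$ has two negative eigenvalues, so (2.2) gives $\phi_j(-t;\lambda_{\max},\beta_{\min})<0$.

Let $K'$ be $K_3$ with $X_{\mathcal A}$ replaced by zero, so that $K_3\preceq K'$. The matrix $K'+tI$ is congruent to $S'\oplus tI_{m+q}\oplus(tI-X_{\mathcal I})$, where

$$S'=H+tI-\frac1tB^TB+\big(0\oplus Z_{\mathcal I}(X_{\mathcal I}-tI)^{-1}\big).$$

A unit vector $u$ in the range of $P_1$ satisfies $u^TS'u\le\max_j\phi_j(-t;\lambda_{\max},\beta_{\min})<0$. This range has dimension $m+q$, and $tI-X_{\mathcal I}$ supplies $n-q$ further negative eigenvalues. Thus $\lambda_{n+m}(K_3)\le\lambda_{n+m}(K')<-t$. Letting $t\uparrow-\nu_2$ completes the proof of i).

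*The bound $\nu_3$.* For $\theta>0$, put $d_1=\beta_{\min}^2/(\varepsilon+\theta)$ and $d_0=\min_{j\in\mathcal I}z_j/(x_j+\theta)$. Applying (2.2) to $U$ and $V_j$ shows that $\theta<\nu_3$ if and only if

$$\lambda_{\min}+d_1>\theta\quad\text{and}\quad H_*+\operatorname{diag}(d_1,d_0)\succ\theta I, \tag{3.5}$$

with the second condition omitted if $q=n-m$. Suppose that (3.5) holds. By (3.3) and $0\oplus I_{n-q}\succeq P_0$,

$$S(\theta)+\theta I\succeq H+\frac{B^TB}{\varepsilon+\theta}+d_0(0\oplus I_{n-q})\succeq H+d_1P_1+d_0P_0 .$$

If $P_0=0$ or $d_0\ge d_1$, the last matrix is at least $(\lambda_{\min}+d_1)I\succ\theta I$. Otherwise it exceeds $\theta I$ by Lemma 3.1. So $S(\theta)\succ0$, which gives $\lambda_{n+m+1}(K_3)>\theta$. Letting $\theta\uparrow\nu_3$ proves ii).

*The sign of $\nu_3$.* We have $\nu_3>0$ exactly when (3.5) holds for some $\theta>0$, and (3.5) becomes weaker as $\theta$ decreases.

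If $\varepsilon>0$, this is equivalent to (3.5) at $\theta=0$. The first condition there is the first inequality of (3.2). It makes the (1,1) entry of $H_*+\operatorname{diag}(d_1,d_0)$ positive, since $h_*\ge\lambda_{\min}$. The determinant of that matrix, multiplied by $\varepsilon$, is the second expression in (3.2).

If $\varepsilon=0$, then $d_1\to\infty$ as $\theta\downarrow0$. The first condition eventually holds, and the second eventually holds exactly when $\lambda^*+\omega>0$. This is again (3.2). □

**Corollary 3.3.** *Under the hypotheses of Theorem 2.1, with the same scalars and $\lambda_{\min}=0$,*

$$\mu_1\le\nu_1,\qquad \nu_2\le\mu_2,\qquad \mu_3\le\nu_3,\qquad \nu_4\le\mu_4,\qquad \nu_2<0<\nu_3 .$$

*Proof.* The signs follow from Theorem 3.2. The eigenvalues of $T_j(h,s)$ at $z_j=0$ are $-x_j$ and $\frac12(h\pm\sqrt{h^2+4s^2})$. The last two are also the eigenvalues of $U(h,s)$ at $\varepsilon=0$. Weyl's inequality now gives the claims on $\nu_1,\nu_2,\nu_4$, as well as $\lambda_2(U(0,\beta_{\min}))\ge\beta_{\min}-\varepsilon$. This settles the case $q=n-m$.

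Let $q<n-m$. The cubic (2.4) is positive at $0$ and nonpositive at $\beta_{\min}$, so $\mu_3^*\le\beta_{\min}$. It is also the characteristic polynomial of the leading 3×3 block of $V_j$ at $\varepsilon=0$. That block has negative determinant and a positive diagonal entry, so its middle eigenvalue is $\mu_3^*$. Interlacing and Weyl's inequality yield $\lambda_3(V_j)\ge\mu_3^*-\varepsilon$. □

The characteristic polynomial of $T_j(h,s)$ is

$$\theta^3+(x_j-h)\theta^2-(hx_j+s^2+z_j)\theta-s^2x_j .$$

Cubics of this form occur in [7] and [10, Theorem 3.1], with $J$ in place of $B$ and with all indices involved. This corresponds to $\mathcal A=\emptyset$. Allowing a general partition removes the vanishing components of $x$ from the cubics, which keeps $\nu_2$ away from zero at a nondegenerate limit.

### 3.1. Optimality of the spectral bounds

The examples in [10] show sharpness for particular matrices with $\varepsilon=\delta=0$. The new bounds are attained for all values of their data.

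**Theorem 3.4.** *Fix $n$, $m$, a set $\mathcal A$ with $1\le q\le n-m$, vectors $x\ge0$ and $z_{\mathcal I}\ge0$ with $x_{\mathcal I}>0$, and scalars $\lambda_{\min}\le\lambda^*\le\lambda_{\max}$, $0<\beta_{\min}\le\beta_{\max}$. Let $\mathcal K$ be the set of matrices (2.1) obtained as $H$, $J$ and $z_{\mathcal A}$ vary subject to (3.1).*

*i) If (3.2) holds, then*

$$\begin{aligned}
\nu_1&=\min_{\mathcal K}\lambda_1(K_3),&\qquad \nu_2&=\max_{\mathcal K}\lambda_{n+m}(K_3),\\
\nu_3&=\min_{\mathcal K}\lambda_{n+m+1}(K_3),& \nu_4&=\max_{\mathcal K}\lambda_{2n+m}(K_3).
\end{aligned}$$

*ii) If (3.2) fails, some matrix in $\mathcal K$ has fewer than $n$ positive eigenvalues.*

*Proof.* Choose $h\in\{\lambda_{\min},\lambda_{\max}\}$, $s\in\{\beta_{\min},\beta_{\max}\}$ and a set $\mathcal B\subseteq\mathcal I$ of $m$ indices. Put $\mathcal N=\mathcal I\setminus\mathcal B$. Define $J$ by $Ju=su_{\mathcal B}$, and let $z_{\mathcal A}=s^21_q$. Let $H$ be diagonal, with entries $h$ on $\mathcal A\cup\mathcal B$ and $\lambda^*$ on $\mathcal N$. Then $BB^T=s^2I$ and $\ker B$ consists of the vectors supported on $\mathcal N$, so (3.1) holds.

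After a symmetric permutation, $K_3$ is block diagonal with one block per variable. The block of $j\in\mathcal B$ is $T_j(h,s)$. The block of an index $i\in\mathcal A$ with $x_i=\varepsilon$ is $U(h,s)$. Any prescribed $j\in\mathcal I$ can be placed in $\mathcal B$.

If $q<n-m$, any prescribed $j\in\mathcal I$ can instead be placed in $\mathcal N$. Take $s=\beta_{\min}$ and replace the principal submatrix of $H$ on $(i,j)$ by $H_*$. Condition (3.1) still holds, and the blocks of $i$ and $j$ merge into $V_j$.

Thus each $\nu_k$ is an eigenvalue of a member of $\mathcal K$, and i) follows from Theorem 3.2.

For ii), note that each block has a negative semidefinite trailing part. It therefore has at most as many positive eigenvalues as it has primal variables. If $\nu_3\le0$, the block realizing $\nu_3$ has strictly fewer, so the total is below $n$. □

In case i), the direct sum of the four extremal problems attains the four endpoints at once, and the scalars in (3.1) are then the exact extreme values ($\lambda^*$ plays no role if $q=n-m$). Knowing that the scalars are exact therefore does not lead to better dimension-independent bounds.

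**Example 1.** Let $\lambda_{\max}=\beta_{\min}=1$ and $x_{\mathcal I}=1_{n-q}$. For $\delta=1/4$ we have $\mu_2\approx-0.118$ and $\nu_2=-1/2$. For $\delta=10/9$ the bound $\mu_2$ is positive, while $\nu_2=-1/3$.

**Example 2.** Consider a nonconvex problem with $\lambda_{\min}<0<\lambda^*$, $1\le q<n-m$ and $\omega=0$. The data guarantee $n$ positive eigenvalues exactly when

$$\varepsilon<\frac{\lambda^*\beta_{\min}^2}{|\lambda_{\min}|\lambda_{\max}} .$$

## 4. Estimates at all stages of the IP method

We now relate $K_3$ directly to its limit. Throughout this section $H$ is SPSD, $(\hat x,\hat y,\hat z)$ is a nondegenerate solution, $\mathcal A=\{i:\hat x_i=0\}$, and

$$0<\ell\le1/\|\widehat K_3^{-1}\| .$$

A point $(x,y,z)$ is *strictly feasible* if it satisfies the equality constraints in (1.1)–(1.2) and $x,z>0$. We write

$$w=Xz,\qquad w_{\min}=\min_iw_i,\qquad g=x^Tz=n\mu .$$

The central path consists of the strictly feasible points with $w=\mu1_n$.

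The substitution

$$(H,J,x,y)\to\ell^{-1}(H,J,x,y),\qquad (b,c,z)\to\ell^{-2}(b,c,z) \tag{4.1}$$

preserves feasibility and optimality. It divides $K_3$ and $\widehat K_3$ by $\ell$, and $w$ by $\ell^3$. We may therefore take $\ell=1$ in the proofs.

With $\widehat B$ denoting $B$ at the solution,

$$\widehat K_3=\check K\oplus(-\widehat X_{\mathcal I}),\qquad \check K=\begin{bmatrix}H&\widehat B^T\\ \widehat B&0\end{bmatrix}.$$

For $\ell=1$ we have $\|\check K^{-1}\|\le1$, and every column of $\widehat K_3$ has norm at least one. Hence

$$\hat z_i\ge1\quad(i\in\mathcal A),\qquad \hat x_j\ge1\quad(j\in\mathcal I). \tag{4.2}$$

Two lemmas are needed. The first transfers the spectral gap of $\widehat K_3$ to $K_3$ under componentwise conditions, which do not require $K_3-\widehat K_3$ to be small.

**Lemma 4.1.** *Let $\ell=1$, $x,z>0$ and $0<t\le1/2$. Suppose that*

*(a) $z_i/\hat z_i\ge t(x_i+t)$ for each $i\in\mathcal A$;*

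*(b) $x_i\ge t$ or $z_i\ge\hat z_i/2$, for each $i\in\mathcal A$;*

*(c) $x_j\ge t(1+4z_j)$ for each $j\in\mathcal I$.*

*Then $\lambda_{n+m}(K_3)\le-t$ and $\lambda_{n+m+1}(K_3)\ge t$.*

*Proof.* Interlacing with the two diagonal blocks gives $\lambda_{m+q}(\check K)\le0\le\lambda_{m+q+1}(\check K)$. Since $\|\check K^{-1}\|\le1$, the matrix $\check K-I$ has $n$ nonnegative eigenvalues and $\check K+I$ has $m+q$ nonpositive ones. Taking Schur complements, we obtain

$$H+J^TJ+\widehat Z\succeq I,\qquad \widehat B(H+I)^{-1}\widehat B^T\succeq I . \tag{4.3}$$

By (a) and $t\le1$, we have $S(t)+tI\succeq t(H+J^TJ+\widehat Z)\succeq tI$. So $S(t)\succeq0$, and $\lambda_{n+m+1}(K_3)\ge t$.

For the negative eigenvalues, eliminate the positive definite block $H+tI$ from $K_3+tI$. It suffices to show that the Schur complement, of order $n+m$, is negative semidefinite. Its quadratic form at $(v,Z^{-1/2}s)$ equals $-Q$, where

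$$Q=(J^Tv-s)^T(H+tI)^{-1}(J^Tv-s)+\sum_{i=1}^n\frac{x_i-t}{z_i}s_i^2-t\|v\|^2 .$$

By (b) and (c), the coefficient $(x_i-t)/z_i$ is at least $-2t/\hat z_i$ on $\mathcal A$ and at least $4t$ on $\mathcal I$.

For $N\succ0$ one has $f^TN^{-1}f=\max_u(2u^Tf-u^TNu)$. This implies the classical inequality

$$f_1^TN_1^{-1}f_1+f_2^TN_2^{-1}f_2\ge(f_1+f_2)^T(N_1+N_2)^{-1}(f_1+f_2)\qquad(N_1,N_2\succ0).$$

Apply it with $f_1=J^Tv-s$, $f_2=(0,s_{\mathcal I})$, $N_1=H+tI$ and $N_2=I/(4t)$. Here

$$f_1+f_2=\widehat B^T(v,\widehat Z_{\mathcal A}^{-1/2}s_{\mathcal A}),\qquad N_1+N_2\preceq\frac1{2t}(H+I),$$

the inequality holding because $t\le1/2$. By (4.3),

$$Q\ge2t\big(\|v\|^2+\|\widehat Z_{\mathcal A}^{-1/2}s_{\mathcal A}\|^2\big)-2t\|\widehat Z_{\mathcal A}^{-1/2}s_{\mathcal A}\|^2-t\|v\|^2\ge0 .\qquad\square$$

The second lemma locates the iterate. Its two monotonicity arguments, which give $\hat z^Tx+\hat x^Tz\le x^Tz$ and the uniqueness of a point with prescribed $w$, are standard in IP theory [8, 15].

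**Lemma 4.2.** *Let $\ell=1$, let $(x,y,z)$ be strictly feasible, and set*

$$r=(\widehat Z_{\mathcal A}x_{\mathcal A},\ \widehat X_{\mathcal I}z_{\mathcal I}),\qquad p=(\widehat Z_{\mathcal A}^{-1}z_{\mathcal A},\ \widehat X_{\mathcal I}^{-1}x_{\mathcal I}),$$

*so that $r_ip_i=w_i$. Then*

$$\|p-1_n\|^2\le\|x-\hat x\|^2+\|\widehat Z_{\mathcal A}^{-1/2}(z_{\mathcal A}-\hat z_{\mathcal A})\|^2\le\|r\|^2\le g^2 . \tag{4.4}$$

*If $\|w\|\le1/4$, then also $\|r\|\le1/2$.*

*Proof.* Let $\mathcal L$ be the space of triples satisfying $H\Delta x-J^T\Delta y=\Delta z$ and $J\Delta x=0$. Its dimension is at least $n$. On $\mathcal L$ define

$$\rho=(\widehat Z_{\mathcal A}\Delta x_{\mathcal A},\ \widehat X_{\mathcal I}\Delta z_{\mathcal I}),\qquad \pi=(\widehat Z_{\mathcal A}^{-1}\Delta z_{\mathcal A},\ \widehat X_{\mathcal I}^{-1}\Delta x_{\mathcal I}).$$

Every triple in $\mathcal L$ satisfies

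$$\check K\,(\Delta x,\ -\Delta y,\ \widehat Z_{\mathcal A}^{-1/2}\Delta z_{\mathcal A})=\big((0,\Delta z_{\mathcal I}),\ 0,\ -\widehat Z_{\mathcal A}^{1/2}\Delta x_{\mathcal A}\big).$$

By (4.2), the right-hand side has norm at most $\|\rho\|$. Thus $\rho=0$ forces the triple to vanish, and

$$\|\pi\|^2\le\|\Delta x\|^2+\|\widehat Z_{\mathcal A}^{-1/2}\Delta z_{\mathcal A}\|^2\le\|\rho\|^2 .$$

The map from $\mathcal L$ to $\rho\in\mathbb R^n$ is therefore a bijection, and $\pi=M\rho$ for a matrix $M$ with $\|M\|\le1$. Moreover,

$$\rho^TM\rho=\Delta x^T\Delta z=\Delta x^TH\Delta x\ge0 .$$

For the triple $(x-\hat x,\,y-\hat y,\,z-\hat z)$ we have $\rho=r$ and $\pi=p-1_n$. Hence $p=1_n+Mr$ and $g=r^Tp\ge\sum_ir_i\ge\|r\|$. This proves (4.4).

Now let $\|w\|\le1/4$ and $D=\{\rho\ge0:\|\rho\|\le1/2\}$. On $D$ we have $1+(M\rho)_i\ge1/2$, so the continuous map with components $w_i/(1+(M\rho)_i)$ sends $D$ into itself. By Brouwer's theorem it has a fixed point $r'\in D$. This point is positive and satisfies $1+(Mr')_i=w_i/r_i'$. Consequently

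$$0\le(r-r')^TM(r-r')=\sum_i(r_i-r_i')\Big(\frac{w_i}{r_i}-\frac{w_i}{r_i'}\Big)=-\sum_i\frac{w_i(r_i-r_i')^2}{r_ir_i'} .$$

Therefore $r=r'\in D$. □

**Theorem 4.3.** *Let $H$ be SPSD, let $\widehat K_3$ be nonsingular, and let $0<\ell\le1/\|\widehat K_3^{-1}\|$. At every strictly feasible point,*

$$\Lambda(K_3)\subseteq[-\Gamma,-\tau]\cup[\tau,\Gamma],$$

*where*

$$\begin{aligned}
\tau&=\frac{\ell}{6},&\qquad \Gamma&=\|\widehat K_3\|+\frac{5\ell}{4}&\qquad&\text{if }\|w\|\le\ell^3/4,\\
\tau&=\frac{\ell^4w_{\min}}{8g^2},& \Gamma&=\|\widehat K_3\|+\frac{3g}{\ell^2}&&\text{if }\|w\|>\ell^3/4 .
\end{aligned}$$

*Proof.* By (4.1), assume $\ell=1$. From (4.2),

$$x_i\le\|r\|\quad(i\in\mathcal A),\qquad z_j\le\|r\|\ \text{ and }\ x_j\ge p_j\quad(j\in\mathcal I). \tag{4.5}$$

For $i\in\mathcal A$, (4.4) gives $|\sqrt{z_i}-\sqrt{\hat z_i}|\le|z_i-\hat z_i|/\sqrt{\hat z_i}\le\|r\|$. For $j\in\mathcal I$, we have $\sqrt{z_j}\le\|r\|+1/4$. Therefore

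$$\|K_3-\widehat K_3\|\le\|X-\widehat X\|+\|Z^{1/2}-\widehat Z^{1/2}\|\le2\|r\|+\tfrac14 . \tag{4.6}$$

Suppose first that $\|w\|\le1/4$. Lemma 4.2 gives $\|r\|\le1/2$ and $p_i\ge1/2$ for all $i$. The value of $\Gamma$ follows from (4.6). By (4.5), conditions (a)–(c) of Lemma 4.1 hold with $t=1/6$.

Suppose now that $\|w\|>1/4$. Then $g>1/4$, and (4.6) is at most $3g$. Put $t=w_{\min}/(8g^2)$. Since $w_{\min}\le g$ and $r_i\le g$,

$$t\le\frac1{8g}<\frac12<2g,\qquad p_i=\frac{w_i}{r_i}\ge\frac{w_{\min}}{g}=8gt\quad\text{for all }i .$$

Condition (a) holds because $t(x_i+t)\le3gt\le p_i$. Condition (c) holds because $t(1+4z_j)\le8gt\le p_j\le x_j$.

For (b), let $i\in\mathcal A$ satisfy $z_i<\hat z_i/2$. By (4.4), $\hat z_i/2<\hat z_i-z_i\le g\sqrt{\hat z_i}$. Hence $\hat z_i<4g^2$ and $z_i<2g^2$, so $x_i=w_i/z_i>4t$. Lemma 4.1 now gives the value of $\tau$. □

In the first case $\kappa(K_3)\le6\kappa(\widehat K_3)+15/2$, whatever the dimension and however uneven the products $w_i$ are. This case covers the central path for $\mu\le\ell^3/(4\sqrt n)$, and all strictly feasible points for $\mu\le\ell^3/(4n)$. In the usual wide neighborhood $w_{\min}\ge\gamma\mu$, with $0<\gamma\le1$, the two cases together give

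$$\|K_3^{-1}\|\le\max\Big\{\frac6\ell,\ \frac{8n^2\mu}{\gamma\ell^4}\Big\}\qquad\text{for every }\mu>0 .$$

**Remark 4.4.** Small infeasibilities can be allowed. Let $x,z>0$, $r_p=Jx-b$ and $r_d=J^Ty+z-Hx-c$, and suppose that $\|(r_d,r_p)\|\le\ell^2/4$. Then Theorem 4.3 holds with $\ell/2$ in place of $\ell$ and $\|\widehat K_3\|+\ell/2$ in place of $\|\widehat K_3\|$.

Indeed, the point is strictly feasible for the data $b+r_p$, $c+r_d$. Take $\ell=1$, set $\Delta z_{\mathcal I}=0$, and solve

$$\check K(\Delta x,-\Delta y,\widehat Z_{\mathcal A}^{-1/2}\Delta z_{\mathcal A})=(-r_d,r_p,0).$$

The solution has norm at most $1/4$, and $\Delta x_{\mathcal A}=0$. By (4.2), $(\hat x+\Delta x,\hat y+\Delta y,\hat z+\Delta z)$ solves the modified problem. The first inequality in (4.6) shows that its limit matrix is within $1/2$ of $\widehat K_3$.

### 4.1. Sharpness of the estimates

The second case of Theorem 4.3 and the two thresholds on $\mu$ cannot be improved beyond absolute constants, even for linear programs.

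**Theorem 4.5.** *Let $n\ge3$ and $\ell>0$. There are two problems in $n$ variables, each with $H=0$, $\|\widehat K_3^{-1}\|=1/\ell$ and $\kappa(\widehat K_3)=2+\sqrt3$, for which*

$$\|K_3^{-1}\|\ge\frac{g^2}{2100\,\ell^4w_{\min}},\qquad \|K_3\|\ge\frac{g}{45\,\ell^2} \tag{4.7}$$

*holds at the following points.*

*i) For the first problem, at the central path point with any parameter $\mu\ge25\ell^3/\sqrt n$.*

*ii) For the second problem, given any $0<\gamma\le1/2$ and $\mu\ge29\ell^3/n$, at some strictly feasible point with $g=n\mu$ and $w_{\min}=\gamma\mu$.*

*Proof.* By rescaling as in (4.1), it suffices to treat $\ell=(2-\sqrt3)^{1/2}$. Let $m=n-2$, $1\le k\le m$ and $e=k^{-1/2}(1_k,0)\in\mathbb R^m$. Take

$$H=0,\qquad J=\begin{bmatrix}-e&-e&I_m\end{bmatrix},\qquad b=1_m,\qquad c=(1,1,0,\dots,0).$$

A solution is $\hat x=(0,0,1_m)$, $\hat y=0$, $\hat z=c$, so $\mathcal A=\{1,2\}$. Orthogonal changes of basis reduce $\widehat B$ to

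$$\begin{bmatrix}\sqrt2&1\\ 1&0\end{bmatrix}\oplus I_m .$$

The moduli of the eigenvalues of $\widehat K_3$ are therefore $1$ and $(2\pm\sqrt3)^{1/2}$, as required.

Prescribe $w>0$ with $w_1=w_2=w_{\min}$ and $w_3=\dots=w_{k+2}=\bar w\ge2/\sqrt k$. Let $s>0$ be the unique solution of

$$\frac{w_{\min}}s+\frac{k\bar w}{\sqrt k+2s}=1 . \tag{4.8}$$

Set $x=(s,s,1_m+2se)$, $z_i=w_i/x_i$ and $y=-z_{\mathcal I}$. Then $Jx=b$. Equation (4.8) states that $z_1+e^Tz_{\mathcal I}=1$, so $J^Ty+z=c$ and the point is strictly feasible. It also gives

$$2s>k\bar w-\sqrt k\ge k\bar w/2 .$$

Let $d=2^{-1/2}(1,-1,0,\dots,0)$, so that $Jd=0$. The vectors $(d,0,0)$ and $(0,0,d)$ span an invariant subspace on which $K_3$ acts as

$$\begin{bmatrix}0&-\sqrt{z_1}\\ -\sqrt{z_1}&-s\end{bmatrix}.$$

One eigenvalue is at most $-s$, and the product of the two is $-z_1=-w_{\min}/s$. Hence

$$\|K_3\|\ge s,\qquad \|K_3^{-1}\|\ge s^2/w_{\min} .$$

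For i), take $k=m\ge n/3$ and $w=\mu1_n$. The requirement $\bar w\ge2/\sqrt k$ holds because $25\ell^3>2\sqrt3$.

For ii), take $k=1$, $\bar w=n\mu-(n-1)\gamma\mu\ge g/2$, and all other products equal to $\gamma\mu$. The requirement holds because $29\ell^3>4$.

In both cases $k\bar w\ge g/3$, so $s>g/12$. Since $2100\,\ell^4>144$ and $45\,\ell^2>12$, (4.7) follows. □

The first problem shows how abruptly the late stage can begin. On its central path, (4.7) gives $\kappa(K_3)\ge n^2/152$ at $\mu=25\ell^3/\sqrt n$. Once $\mu$ has been reduced by a further factor of $100$, Theorem 4.3 gives $\kappa(K_3)\le30$ for the rest of the path.

## 5. Conclusions

Under the row rank condition on $B$ and the test (3.2), the spectrum of the unreduced KKT matrix lies in two intervals whose endpoints are eigenvalues of matrices of order at most four. This holds at any distance from a solution and for indefinite Hessians. When at least one bound is treated as active, the endpoints and the test are exact for the data used.

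For convex problems with a nondegenerate solution, the limit matrix controls the spectrum at all strictly feasible points. On the central path, the worst-case norm of the inverse has order $n^2\mu/\ell^4$ until $\mu$ falls to order $\ell^3/\sqrt n$, and is $O(1/\ell)$ from then on. We have not optimized the absolute constants in Section 4. That section does not cover degenerate solutions or large infeasibilities.

## Appendix

*Proof of Lemma 3.1.* Put $L=\lambda_{\max}-\lambda_{\min}$, $\alpha=\lambda^*-\lambda_{\min}$ and $d=d_1-d_0\ge0$. Subtract $(\lambda_{\min}+d_0)I$ from both matrices in the statement. The 2×2 matrix becomes SPSD, with trace $L+d$ and determinant $\alpha d$. Calling its smallest eigenvalue $\xi$, we must show that

$$u^T(H-\lambda_{\min}I+dP_1)u\ge\xi\qquad\text{for every unit vector }u .$$

If $\alpha=0$, then $\xi=0$ and the claim is clear. Let $\alpha>0$.

Choose unit vectors $u_1$ and $u_0$ in the ranges of $P_1$ and $P_0$ whose span contains $u$. Set $W=[u_1\ \ u_0]$ and $G=W^T(H-\lambda_{\min}I)W$. Then $0\preceq G\preceq LI$ and $G_{22}\ge\alpha$. It suffices to prove $\lambda_1(G+\operatorname{diag}(d,0))\ge\xi$.

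Let $R$ be obtained from $G$ by replacing $G_{11}$ with $G_{12}^2/G_{22}$. Then $0\preceq R\preceq G$, and $R$ has rank one, so its trace is at most $L$. Consequently $R+\operatorname{diag}(d,0)$ is SPSD, with trace at most $L+d$ and determinant $dG_{22}\ge\alpha d$.

The smallest eigenvalue of a 2×2 SPSD matrix with trace $a>0$ and determinant $\Delta$ is

$$\frac{2\Delta}{a+\sqrt{a^2-4\Delta}} .$$

This quantity does not decrease when $a$ decreases and $\Delta$ increases. Hence

$$\lambda_1(G+\operatorname{diag}(d,0))\ge\lambda_1(R+\operatorname{diag}(d,0))\ge\xi .\qquad\square$$
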